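# On the Size of the Fixed Points of Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Contrastive Divergence (CD) update is not a gradient, but Brouwer's theorem gives it a fixed point once weight decay of strength $\lambda$ is added. That argument only locates the fixed point in a ball of radius $O(1/\lambda)$. We ask how large the fixed points really are.

We show that for a binary Boltzmann machine, with or without hidden units, every fixed point has norm $O(\log(1/\lambda))$, uniformly over the data and the Markov chain. Without weight decay, the parameters have norm $O(\log t)$ after $t$ updates. We also determine the scale of the best constant in the first bound. It is $N^{\Theta(N^2)}$ for $N$ units, both for fully visible machines and for Restricted Boltzmann Machines with balanced layers.

## 1 INTRODUCTION

Contrastive Divergence (Hinton, 2002) trains a Boltzmann machine by comparing the data with the output of a short Markov chain started at the data. Sutskever and Tieleman (2010) showed that its update $\Delta(\theta)$ has no objective function and that a suitable regularizer makes it cycle. They also showed that the equation $\Delta(\theta)=\lambda\theta$ always has a solution.

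Their existence proof uses only that $\Delta$ is continuous and bounded, so it leaves open what becomes of the solution as $\lambda\to0$. A fixed point of norm $1/\lambda$ would be a place where CD pushes outward at full strength and only the regularizer holds it back. A much smaller one would nearly solve $\Delta(\theta)=0$. For a gradient method we would bound the parameters by comparing values of the objective, but CD has none.

In this paper we determine how large the fixed points can be, and obtain the following results:

- Every fixed point has norm at most of order $\min\{\lambda^{-1/2},\log(1/\lambda)\}$, with explicit constants that depend only on the size of the machine.
- There is a single norm that CD increases at most at an exponentially small rate, whatever the data. Unregularized CD can escape to infinity only logarithmically fast, and even bounded penalties can guarantee a fixed point.
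- The logarithm is necessary, and its constant must be $N^{\Theta(N^2)}$. This holds for $\mathrm{CD}_1$ and for every longer finite chain, in both fully visible and restricted machines.

## 2 RELATED WORK

The best general bound that we know on the parameters of regularized CD is the $O(1/\lambda)$ radius of Sutskever and Tieleman (2010). Süleymanoğlu (2026) proves a bound of the same order for the iterates, and derives linear growth without regularization from the assumption of a lasting gap between the two phases. Theorem 3 excludes such a gap when the chains start at the data. The statistical analyses of Jiang et al. (2018) and Glaser et al. (2024) concern well-specified exponential families and confine the parameters to a compact set. Logarithmic growth is known for gradient descent on the logistic loss (Soudry et al., 2018), where a convex objective is available.

The closest relative of our upper bounds is the perceptron cycling theorem (Block and Levin, 1970; see Amaldi and Hauser, 2005, for explicit bounds). It says that a vector stays bounded if its increments come from a finite set and never have a positive inner product with it. Gelfand et al. (2010) applied it to herding, a zero-temperature form of Boltzmann learning, and Theorem 3 is a positive-temperature counterpart. Related ideas are the invariant regions that Craciun (2015) builds from hyperplane arrangements, and the sign-preserving rounding of Frank and Tardos (1987). We prove the geometric lemma that we need from scratch.

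Threshold functions can require weights $n^{\Omega(n)}$ (Håstad, 1994), and quadratic threshold functions can require $n^{\Omega(n^2)}$ (Podolskii, 2009). These are statements about representation, whereas ours concern the parameters selected by CD. Our constructions use the ill-conditioned matrices of Alon and Vu (1997).

## 3 PRELIMINARIES

### 3.1 BOLTZMANN MACHINES

A Boltzmann machine with $N$ binary units and $d$ parameters is the distribution
$$P_\theta(x)\propto\exp(\theta\cdot\phi(x)),\qquad x\in\{0,1\}^N,$$
where $\phi(x)\in\{0,1\}^d$ lists the units $x_i$ and the products $x_ix_j$ of connected units. In a fully visible machine all units are observed and all pairs are connected. In a Restricted Boltzmann Machine (RBM) the connections join each visible unit to each hidden unit.

The *$\theta$-field* on a unit is the change in $\theta\cdot\phi(x)$ when that unit goes from 0 to 1. A Gibbs update turns the unit on with probability $\sigma(f)=1/(1+e^{-f})$, where $f$ is its field. We write $\|\cdot\|$ for the Euclidean norm and put
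$$\rho=\sqrt d,\qquad \kappa=(\rho+1)^d .$$

### 3.2 CONTRASTIVE DIVERGENCE

Let $D$ be a distribution on the visible units, and let $K_\theta$ be a Markov kernel that leaves $P_\theta$ invariant. Draw the visible part of $X$ from $D$ and its hidden part from the model's conditional distribution. Then draw $Y$ from $K_\theta(X,\cdot)$. We call
$$a=\phi(X)-\phi(Y)\in\mathcal A=\{-1,0,1\}^d$$
the *jump*. The CD update is $\Delta(\theta)=\mathbb E[a]$. A *fixed point with weight decay $\lambda$* is a solution of $\Delta(\theta)=\lambda\theta$.

In $\mathrm{CD}_k$ the kernel consists of $k$ Gibbs sweeps. An RBM sweep resamples the visible layer and then the hidden layer. A fully visible sweep resamples the units one at a time in a fixed order. For $k=\infty$ we draw $Y$ from $P_\theta$, which gives the likelihood gradient. Section 4 allows any invariant kernel.

## 4 THE FIXED POINTS OF CD HAVE LOGARITHMIC SIZE

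**Theorem 1.** *Let $0<\lambda<1$. For any data distribution and any invariant kernel, every fixed point with weight decay $\lambda$ satisfies*
$$\|\theta\|\le\min\left\{\sqrt{\frac{N\log2}{\lambda}},\ \ \rho+\kappa\log\frac{2^N}{\lambda}\right\}.$$

In particular, the fixed points supplied by Brouwer's theorem solve the unregularized equation up to an error $O(\lambda\log(1/\lambda))$.

The reason is that the chain rarely moves to a much less probable state, so $\theta\cdot a$ is rarely large. We will round $\theta$ to a nearby vector whose inner product with all but these rare jumps is nonpositive. In that direction CD has almost no force with which to resist the weight decay.

### 4.1 THE FORMAL PROOF

**Lemma 1.** *For all $\theta$ and $M$, we have $\theta\cdot\Delta(\theta)\le N\log 2$ and $\Pr(\theta\cdot a>M)\le2^Ne^{-M}$.*

*Proof.* Invariance gives $P_\theta(x)K_\theta(x,y)\le P_\theta(y)$, that is, $K_\theta(x,y)e^{\theta\cdot(\phi(x)-\phi(y))}\le1$. Summing over $y$ and averaging over $x$ gives $\mathbb E e^{\theta\cdot a}\le2^N$. The claims follow from the inequalities of Jensen and Markov. ∎

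To define the rounding, let $U$ range over the finitely many subspaces spanned by subsets of $\mathcal A$. Let $\det U$ be the covolume of the lattice $U\cap\mathbb Z^d$ in $U$, with $\det\{0\}=1$. For $M>0$ put
$$\ell(U)=\frac{(\rho+1)^{\dim U}}{\det U},\qquad \Phi_M(\theta)=\max_U\sqrt{\operatorname{dist}(\theta,U)^2+M^2\ell(U)^2}.\tag{1}$$
The square of $\det U$ is a positive integer, so $\ell(U)\le\kappa$. The function $\Phi_M$ is convex and 1-Lipschitz, and
$$\|\theta\|\le\Phi_M(\theta)\le\|\theta\|+\kappa M.\tag{2}$$
If $U$ attains the maximum in eq. 1, we call the projection $\pi$ of $\theta$ onto $U^\perp$ an *$M$-rounding* of $\theta$. It satisfies $\pi\cdot\theta=\|\pi\|^2$, and $\pi/\Phi_M(\theta)$ is a subgradient of $\Phi_M$ at $\theta$.

**Lemma 2.** *An $M$-rounding satisfies $\|\theta-\pi\|\le\kappa M$. If $a\in\mathcal A$ and $\pi\cdot a>0$, then $\theta\cdot a>M$.*

*Proof.* For any $U$ and any $a\in\mathcal A\setminus U$, let $U'=U+\mathbb Ra$ and $h=\operatorname{dist}(a,U)\in(0,\rho]$. The lattice $(U\cap\mathbb Z^d)+\mathbb Za$ has covolume $h\det U$ and is contained in $U'\cap\mathbb Z^d$. Hence $\det U'\le h\det U$, and
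$$\ell(U')\ge\frac{\rho+1}{h}\,\ell(U).\tag{3}$$
By induction on the dimension, $\ell\ge1$.

Now let $U$ be the maximizer. Comparing it with $\{0\}$ in eq. 1 gives $\|\theta-\pi\|\le M\ell(U)$, which proves the first claim.

If $\pi\cdot a>0$, then $a\notin U$ and $\operatorname{dist}(\theta,U')^2=\|\pi\|^2-(\pi\cdot a)^2/h^2$. Comparing $U$ with $U'$ and using eq. 3 gives
$$\pi\cdot a\ge M\ell(U)\sqrt{(\rho+1)^2-h^2}.$$
The vector $\theta-\pi$ lies in $U$, and the projection of $a$ onto $U$ has length at most $\sqrt{\rho^2-h^2}$. Therefore
$$\theta\cdot a\ge M\ell(U)\left(\sqrt{(\rho+1)^2-h^2}-\sqrt{\rho^2-h^2}\right)>M.$$
The last step holds because the squares of the two roots differ by $2\rho+1$, while the sum of the roots is less than $2\rho+1$. ∎

Together, the two lemmas show that every $M$-rounding satisfies
$$\pi\cdot\Delta(\theta)\le\rho\,2^Ne^{-M}\|\pi\|.\tag{4}$$

*Proof of Theorem 1.* The first bound follows from $\lambda\|\theta\|^2=\theta\cdot\Delta(\theta)$ and Lemma 1. For the second, take $M=\log(2^N/\lambda)$. Then eq. 4 reads $\lambda\|\pi\|^2\le\rho\lambda\|\pi\|$. So $\|\pi\|\le\rho$, and $\|\theta\|\le\rho+\kappa M$. ∎

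### 4.2 CD WITHOUT REGULARIZATION

Sutskever and Tieleman (2010, section 4.3) asked whether CD moves monotonically along some function of which it is not the gradient. Up to an exponentially small error, one function serves for all data and all chains.

**Theorem 2.** *There is a norm $\Psi$ on $\mathbb R^d$, depending only on $d$, whose one-sided derivative at any $\theta\ne0$ in the direction $\Delta(\theta)$ is at most $2^Ne^{-\Psi(\theta)}$.*

*Proof.* Let
$$\Psi(\theta)=\max_U\frac{\operatorname{dist}(\theta,U)}{\sqrt{2\kappa^2-\ell(U)^2}}.$$
This is a maximum of seminorms, one of which is a norm. For $M=\Psi(\theta)$, every $U$ satisfies $\operatorname{dist}(\theta,U)^2+M^2\ell(U)^2\le2\kappa^2M^2$, with equality exactly when $U$ attains $\Psi(\theta)$. Each such $U$ therefore defines a nonzero $M$-rounding $\pi$. By eq. 4, the derivative of its term is
$$\frac{\pi\cdot\Delta(\theta)}{\|\pi\|\sqrt{2\kappa^2-\ell(U)^2}}\le\frac{\rho}{\kappa}2^Ne^{-M}\le 2^Ne^{-M}.$$
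The derivative of a finite maximum is the largest derivative among the terms that attain it. ∎

Thus $e^{\Psi}$ grows at most linearly when CD is run in continuous time. The resulting logarithmic bound survives both sampling noise and large steps. Consider the iteration $\theta_{t+1}=\theta_t+\eta g_t$, where $g_t$ is either $\Delta(\theta_t)$ or the average of a minibatch of jumps sampled at $\theta_t$.

**Theorem 3.** *For any $\eta>0$, $t\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\max_{j\le t}\|\theta_j\|\le\|\theta_0\|+\eta\rho+\kappa\left(\eta d+\log\frac{2^Nt}{\delta}\right).$$
*Almost surely, $\limsup_t\|\theta_t\|/\log t\le\kappa$.*

*Proof.* Let $M_0=\log(2^Nt/\delta)$ and $M=M_0+\eta d$. Write $g_j=g_j'+g_j''$, where $g_j'$ is the contribution of the jumps with $\theta_j\cdot a\le M_0$. Put $\theta'=\theta_j+\eta g_j'$.

Each of these jumps has $\theta'\cdot a\le M$. By Lemma 2, an $M$-rounding $\pi$ of $\theta'$ has $\pi\cdot g'_j\le0$. The subgradient inequality at $\theta'$ then gives $\Phi_M(\theta')\le\Phi_M(\theta_j)$, and so
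$$\Phi_M(\theta_{j+1})\le\Phi_M(\theta_j)+\eta\|g_j''\|.$$
By Lemma 1, the sum $\sum_{j<t}\|g_j''\|$ has expectation at most $\rho\delta$. It is therefore at most $\rho$ with probability at least $1-\delta$, and eq. 2 gives the first claim. For the second, take $t=2^i$ and $\delta=i^{-2}$ and apply the Borel–Cantelli lemma. ∎

The average of the first $t$ updates is $(\theta_t-\theta_0)/(\eta t)$. Hence the time-averaged statistics of the data and of the reconstructions agree to within $O(t^{-1}\log t)$ almost surely, whether or not the parameters converge.

### 4.3 VERY WEAK REGULARIZATION

The original fixed point argument needs a restoring force that eventually exceeds the whole CD update. In fact the force may tend to zero, provided that it does so more slowly than every exponential.

**Theorem 4.** *Let $\Delta$ and $f:\mathbb R\to\mathbb R$ be continuous. Suppose that $zf(z)>0$ for $z\neq0$ and that $\liminf_{|z|\to\infty}|z|^{-1}\log|f(z)|\ge0$. Then $\Delta(\theta)=f(\theta)$ has a solution, where $f$ acts on each coordinate.*

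*Proof.* Apply Brouwer's theorem to the map $\theta\mapsto\theta+\Delta(\theta)-f(\theta)$ followed by projection onto the ball of radius $2\kappa M$. We obtain either a solution, or a point with $\|\theta\|=2\kappa M$ and $\Delta(\theta)-f(\theta)=\mu\theta$ for some $\mu>0$.

In the second case an $M$-rounding $\pi$ is nonzero. Lemma 2, applied to the signed coordinate vectors, shows that if $\pi_i\neq0$ then $\theta_i$ has the same sign and $|\theta_i|>M$. Hence $\pi\cdot f(\theta)\ge e^{-o(M)}\|\pi\|$, and eq. 4 gives
$$0<\mu\|\pi\|\le\rho2^Ne^{-M}-e^{-o(M)}.$$
This is impossible for large $M$. ∎

The theorem covers the derivative of any positive multiple of the penalties $\log(1+z^2)$ and $z^2/(1+z^2)$. Exponentially small forces can fail. A single unit trained on the point $1$ has $\Delta(\theta)=\sigma(-\theta)$, which everywhere exceeds $\frac12e^{-|\theta|}\tanh\theta$.

## 5 THE CONSTANT IS SUPEREXPONENTIAL

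For a fully visible machine with $n$ units, $\kappa=n^{(1/2+o(1))n^2}$. We now show that a constant of this kind is unavoidable.

**Theorem 5.** *For every large $n$ there are a training set $S\subseteq\{0,1\}^n$ and a number $C_n=n^{(1/48+o(1))n^2}$ such that, for every $1\le k\le\infty$, $\mathrm{CD}_k$ on the fully visible machine has the following properties.*

*(a) For all small $\lambda$, every fixed point has $\|\theta\|\ge C_n\log(1/\lambda)$.*

*(b) Noiseless unregularized CD with $0<\eta\le1/d$, started anywhere, has $\max_{j\le t}\|\theta_j\|\ge C_n\log t$ for all large $t$.*

*Moreover, for every small $\lambda$ there is a training set on $O(\log(1/\lambda))$ units for which every fixed point has norm at least $\lambda^{-1/2}/\log^{O(1)}(1/\lambda)$.*

The last statement shows that the exponent $1/2$ in Theorem 1 is optimal among bounds that are polynomial in the number of units.

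We will choose data in which certain units are conditionally fair coins. CD must give these units fields close to zero, and the resulting linear equations force each weight in a long chain to be far larger than the one before.

### 5.1 THE TRAINING SET

Alon and Vu (1997) proved that the largest absolute value of an entry of $A^{-1}$, over invertible $s\times s$ matrices $A$ with entries in $\{0,1\}$, is $s^{(1/2+o(1))s}$. Take an extremal $A$, and permute its rows and columns so that this entry is $L=(A^{-1})_{11}$. We assume $s$ is large enough that $|L|\ge2$. Let $w$ be the first column of $A^{-1}$, so that $w_1=L$, and put $J_i=(-L)^i$.

For binary variables $y_0,\dots,y_{r+1}$ and $x_2,\dots,x_s$, define
$$z_i=Ly_{i+1}+\sum_{j=2}^sw_jx_j-y_{i-1},\qquad1\le i\le r.\tag{5}$$
For $1\le l\le s$, the $l$-th *test pattern* for $z_i$ sets $(y_{i+1},x_2,\dots,x_s)$ to row $l$ of $A$, and sets $y_{i-1}=1$ exactly when $l=1$. Since $Aw=e_1$, the form $z_i$ vanishes on every test pattern. It also vanishes on the zero pattern.

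Our machine has control units $p_0,\dots,p_r$, the units $y_0,\dots,y_{r+1}$, and three copies of the block $(x_2,\dots,x_s)$. The form $z_i$ uses copy $i\bmod3$. There are $n=2r+3s$ units in all.

Let $V_0=\{y_0,y_1\}$. For $i\ge1$, let $V_i$ consist of $y_{i-1},y_i,y_{i+1}$ and copy $i\bmod 3$ of the block. A state is in *context $i$* if $p_i=1$ and every other unit outside $V_i$ is zero. The training set $S$ consists of

- the states in context 0 with $y_0y_1=0$, and
- the states in context $i\ge1$ with $z_i=0$.

Let $D$ be uniform on $S$.

**Lemma 3.** *There is a quadratic polynomial $q$ with $q=0$ on $S$ and $q\ge1$ on the rest of $\{0,1\}^n$. For fixed $A$ and growing $r$, its coefficients are at most $r^{O(1)}|L|^r$ in absolute value.*

*Proof.* Let
$$q_0=y_0y_1,\qquad q_i=2(\det A)^2|L|^rz_i^2-J_{i-1}y_iz_i\quad(i\ge1).$$
A nonzero value of $z_i$ has absolute value at least $1/|\det A|$. Hence, within context $i$, the polynomial $q_i$ is zero on $S$ and at least 1 elsewhere.

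Write each $q_i$ in multilinear form. Two distinct sets $V_i$ and $V_{i'}$ can share a pair of units in only two ways. The pair may lie within one block, and then its coefficient does not depend on the context. Or it may be $\{y_i,y_{i+1}\}$, whose coefficient is $J_i$ in both $q_i$ and $q_{i+1}$.

We can therefore form $\tilde q$ by taking each pair term once and adding, for each $i$, the linear part of $q_i$ multiplied by $p_i$. In context $i$ we have $\tilde q=q_i$. Next let
$$\Pi(v)=\Big(\sum_ip_i-1\Big)^2+\sum_ip_i\sum_{j\notin V_i}v_j,$$
where $j$ ranges over the non-control units. This vanishes on states that lie in some context and is at least 1 on the others. Take $q=\tilde q+(1+\|\tilde q\|_1)\Pi$, where $\|\tilde q\|_1$ is the sum of the absolute values of the coefficients. ∎

### 5.2 THE FORMAL PROOF

Let $G_1,\dots,G_n$ be the single-unit Gibbs kernels of $P_\theta$ in sweep order. Put $Q_0=D$ and $Q_j=Q_{j-1}G_j$, and let $R$ be the distribution after all $k$ sweeps. Define
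$$\mathcal E(\theta)=\sum_{j=1}^n\mathrm{KL}(Q_{j-1}\|Q_j).$$
By the chain rule, the $j$-th term equals $\mathrm{KL}(Q_{j-1}\|P_\theta)-\mathrm{KL}(Q_j\|P_\theta)$. Thus $\mathcal E$ is the contrastive divergence of Hinton (2002) for one sweep. Further sweeps cannot increase the divergence from $P_\theta$, so
$$\mathcal E(\theta)\le\mathrm{KL}(D\|P_\theta)-\mathrm{KL}(R\|P_\theta).\tag{6}$$
We first show that $\mathcal E$ can be small only at very large parameters.

**Lemma 4.** *Suppose that $\mathcal E(\theta)\le\epsilon$ and that $\gamma=2|S|\sqrt{2n\epsilon}\le1/(15s)$. Then $\|\theta\|\ge|L|^r(\log(1/\gamma)-2)$.*

*Proof.* The inequalities of Pinsker and Cauchy–Schwarz give $\|Q_j-D\|_1\le\sqrt{2n\epsilon}$ for every $j$. Hence
$$\|DG_j-D\|_1\le\|D-Q_{j-1}\|_1+\|Q_j-D\|_1\le\gamma/|S|.$$
Consider a state in $S$ and a unit with field $f$. If both values of the unit give states in $S$, then $|2\sigma(f)-1|\le\gamma$, so $|f|\le3\gamma$. If only the value 0 does, then $\sigma(f)\le\gamma$, so $f\le\log(2\gamma)$.

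Let $\hat J_i$ be the weight that $\theta$ places between $y_i$ and $y_{i+1}$. Comparing the fields on $y_0$ at $y_1=0$ and $y_1=1$ in context 0 gives
$$|\hat J_0|\ge\log(1/\gamma)-\log2-3\gamma.$$
In context $i\ge1$, the field on $y_i$ has absolute value at most $3\gamma$ at the zero pattern and at every test pattern. Let $\omega$ list the weights from $y_i$ to $(y_{i+1},x_2,\dots,x_s)$. Subtracting the field at the zero pattern gives
$$\|A\omega+\hat J_{i-1}e_1\|_\infty\le6\gamma.\tag{7}$$
Multiplying by the first row of $A^{-1}$ yields $|\hat J_i+L\hat J_{i-1}|\le6s\gamma|L|$. Since $|L|\ge2$, iteration gives $|\hat J_r|\ge|L|^r(|\hat J_0|-12s\gamma)$, and the claim follows. ∎

Next we show that CD makes $\mathcal E$ small. Write $q=q(0)-u\cdot\phi$. For $\beta>0$ put $\theta^*=\beta u$ and $\zeta=2^ne^{-\beta}$.

**Lemma 5.** *For every $\theta$,*
$$(\theta^*-\theta)\cdot\Delta(\theta)\ge\mathcal E(\theta)+\mathrm{KL}(R\|P_{\theta^*})-\zeta.$$

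*Proof.* With $\mathcal H$ denoting entropy, we have
$$-\theta\cdot\Delta(\theta)=\mathrm{KL}(D\|P_\theta)-\mathrm{KL}(R\|P_\theta)+\log|S|-\mathcal H(R)$$
and
$$\theta^*\cdot\Delta(\theta)=\beta\,\mathbb E_R[q]=\mathrm{KL}(R\|P_{\theta^*})+\mathcal H(R)-\log\sum_ve^{-\beta q(v)}.$$
The last sum is at most $|S|(1+\zeta)$ by Lemma 3. Add the two identities and use eq. 6. ∎

*Proof of Theorem 5.* Choose $s=n/6+O(1)$ and $r=n/4+O(1)$ with $2r+3s=n$. Then $C_n=|L|^r/3$ has the stated size.

For (a), take $\beta=\log(2^n/\lambda)$. At a fixed point,
$$(\theta^*-\theta)\cdot\Delta(\theta)=\lambda\,\theta\cdot(\theta^*-\theta)\le\lambda\|\theta^*\|^2/4,$$
so Lemma 5 gives
$$\mathcal E(\theta)\le\lambda\left(1+\beta^2\|u\|^2/4\right).\tag{8}$$
Lemma 4 now applies with $\gamma=\lambda^{1/2-o(1)}$.

For (b), take $\beta=\log(2^nt)$, so that $\zeta=1/t$. The total variation distance between $D$ and $P_{\theta^*}$ is at most $\zeta$. Pinsker's inequality therefore gives
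$$\|\Delta(\theta)\|^2\le d\left(\mathrm{KL}(R\|P_{\theta^*})+2\zeta^2\right).$$
Expanding the square and using Lemma 5 and $\eta\le1/d$, we obtain
$$\|\theta_{j+1}-\theta^*\|^2\le\|\theta_j-\theta^*\|^2-2\eta\,\mathcal E(\theta_j)+4\eta\zeta.$$
Summing over $j<t$ shows that some $\theta_j$ has $\mathcal E(\theta_j)=O(t^{-1}\log^2t)$. Lemma 4 applies to it with $\gamma=t^{-1/2+o(1)}$.

For the last statement, fix $A$ and a large constant $C$. Let $r$ be the largest integer with $r^C|L|^{2r}\le1/\lambda$, so that $r=\Theta(\log(1/\lambda))$. The quantities $n$, $|S|$ and $\beta=\log(2^n/\lambda)$ are all $O(r)$. By Lemma 3, the right side of eq. 8 is at most $r^{O(1)-C}$. For large $C$ we have $\gamma\to0$, and Lemma 4 gives
$$\|\theta\|\ge|L|^r\ge\frac{\lambda^{-1/2}}{|L|(r+1)^{C/2}}.\qquad∎$$

### 5.3 APPLICATION TO RESTRICTED BOLTZMANN MACHINES

Lemma 5 uses the fact that every unit is observed, so RBMs need a different argument. Here we choose the parameters first and then find data that make them a fixed point.

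**Theorem 6.** *There is a constant $c>0$ with the following property. Let $m$ be large, let $k\ge1$ be finite, and consider the RBM with $m+1$ visible and $m$ hidden units. For every sufficiently small $\lambda$ there is a data distribution for which $\mathrm{CD}_k$ has a fixed point with $\|\theta\|\ge m^{cm^2}\log(1/\lambda)$.*

For this RBM $\kappa=m^{(1+o(1))m^2}$, so Theorem 1 is again tight up to the constant in the exponent.

*Proof.* We build a direction $u$ in parameter space, and show that at parameters close to $Mu$ the data can produce any update of length up to a constant times $e^{-M}$.

**Registers.** Set aside one visible unit $Z$. Pair the other units into *registers* $(V_i,H_i)$ with $i\in\mathbb Z_m$. A register is *on* or *off* when both its units are 1 or both are 0. Define a parameter vector $u^0$ with

- bias $-7$ on each of these units,
- weight $14$ inside each register, and
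- weight $(-1)^j$ between $V_i$ and $H_{i+4^j}$, for $0\le j\le19$.

Call two registers *adjacent* if their indices differ by one of the numbers $\pm4^j$. For $m>4^{20}$, each register has 40 distinct neighbors, and each neighbor has a nonzero weight to exactly one of its two units. Thus each unit has ten *positive drivers* and ten *negative drivers* among the registers. A nonzero sum $\pm4^j\pm4^{j'}$ determines its two terms up to order, so two distinct registers have at most two common neighbors.

**The chain.** Take $r=s=\lfloor m/5000\rfloor$, and let $A$, $L$, $w$ and $J_i$ be as in section 5.1. At most 1601 registers lie within distance 2 of a given one. We can therefore greedily choose registers
$$y_0,\dots,y_{r+1},\qquad x_2,\dots,x_s,\qquad b_1,\dots,b_{s+1}$$
at mutual distance at least 3. We call them *ports*. Let $Y_i$ be the visible unit of $y_i$ for even $i$, and its hidden unit for odd $i$. A weight between a unit and a register will mean the weight to that register's unit in the opposite layer. Define $u^1$ by

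- weight $J_i$ between $Y_i$ and $Y_{i+1}$, for $0\le i\le r$,
- weight $-J_{i-1}w_j$ between $Y_i$ and $x_j$, for $1\le i\le r$, and
- weight $-J_r$ between $Y_{r+1}$ and each $b_j$.

For $1\le i\le r$, the $u^1$-field on $Y_i$ is $-J_{i-1}z_i$. Every $u^1$-field has absolute value at most $B=(s+1)|L|^r$. Put $u=Bu^0+u^1$.

**Cells.** A *cell* is a set of states in which $Z$ and at most one other unit $\alpha$ vary freely, while the remaining units are frozen, subject to two conditions:

1. Throughout the cell, every frozen unit has a $u$-field of absolute value at least 2 that favors its frozen value.
2. The $u$-field on $\alpha$ is 0, or else $\alpha$ is visible and its $u$-field is 1.

With no $\alpha$, we get a cell by turning on at most one register.

To free a unit $\alpha$, freeze the other unit $\alpha'$ of its register and make each remaining register on or off. Allow the registers that are on to include any neighbors of $\alpha$'s register, any ports, and one further register. Every register other than $\alpha$'s then has at most five neighbors that are not off: $\alpha$'s register, two common neighbors, one port, and the further register. Its units satisfy condition 1 with margin at least $7B-5B-B=B$.

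The unit $\alpha'$ satisfies condition 1 if its drivers supply a net field of at least $9B$ toward its frozen value. All the cells below have this form.

**The cells determine every parameter.** In a cell, let $\psi(v)$ be the conditional mean of $\phi$ given the visible state $v$, where frozen units are clamped and a free hidden unit is on with probability $\sigma(Z)$. We claim that if $\xi\cdot\psi$ is constant on each cell, then $\xi=0$.

The cells with no $\alpha$ show that the $\xi$-field on $Z$ vanishes at the zero hidden vector and at every coordinate vector. Hence the bias and weights of $Z$ vanish in $\xi$. It follows that the $\xi$-field on $\alpha$ is zero in every cell. For visible $\alpha$, flip $\alpha$. For hidden $\alpha$, flip $Z$, which changes $\xi\cdot\psi$ by $\sigma(1)-\sigma(0)$ times that field.

Fix $\alpha$. Its *standard cell* has $\alpha'=0$, and turns on just the ten negative drivers of $\alpha'$ and seven positive drivers of $\alpha$. We compare it with nearby cells.

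- Changing the choice of the seven drivers shows that $\xi$ gives all positive drivers of $\alpha$ the same weight, say $\tau_\alpha B$.
- Adding one positive and one negative driver of $\alpha$ shows that the negative drivers have weight $-\tau_\alpha B$.
- Toggling any register whose $u$-weight to $\alpha$ is zero shows that its $\xi$-weight to $\alpha$ is zero. The standard cell then shows that the bias of $\alpha$ is $-7\tau_\alpha B$.
- Finally, set $\alpha'=1$, and turn on just its ten positive drivers and seven negative drivers of $\alpha$. This shows that the weight inside the register is $14\tau_\alpha B$.

The nonzero weights of $u^0$ connect all the register units, so the $\tau_\alpha$ have a common value $\tau$. Thus $\xi$ agrees with $\tau Bu^0$ outside the support of $u^1$.

We now add ports to the standard cell of $Y_i$. For the visible unit $Y_0$, turning on $y_1$ gives $u$-field 1. This is a cell, so the $\xi$-weight between $Y_0$ and $Y_1$ is zero. For $i=1,\dots,r$ in turn, the test patterns give cells. They yield $A\omega=0$, where $\omega$ lists the $\xi$-weights from $Y_i$ to $(y_{i+1},x_2,\dots,x_s)$, so these weights vanish. For $Y_{r+1}$, turning on $y_r$ and $b_j$ shows that the $\xi$-weight to $b_j$ vanishes.

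Lastly, turn on all the $b_j$ and no other port. They contribute $\pm B$ to the $u$-field on $Y_{r+1}$, which we cancel by using six or eight positive drivers in place of seven. In this cell the $\xi$-field is $\mp\tau B$. Hence $\tau=0$, which proves the claim.

There are finitely many cells. By compactness there is a $c_1>0$ such that, for every $\xi$, the values of $\xi\cdot\psi$ on some cell span an interval of length at least $c_1\|\xi\|$.

**Choosing the data.** Let $\theta=Mu+\theta^Z$, where $\theta^Z$ has weight 1 between $Z$ and each hidden unit and is zero elsewhere. Let $g(v)$ be the $\mathrm{CD}_k$ update at $\theta$ for the single training point $v$. Constants below may depend on $m$ and $k$, but not on $M$.

Suppose that $v$ is a visible state of a cell. By condition 1, the chain from $v$ can be coupled to the chain with the frozen units clamped so that they differ with probability $O(e^{-2M})$. By condition 2, the clamped chain has conditional means $\psi$. Its visible transition matrix $K$ has all entries at least $\sigma(-m)\sigma(-M)$, and hence so does $K^k$. We have
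$$g(v)=\psi(v)-(K^k\psi)(v)+O(e^{-2M}).$$
Given $\xi$, take the cell provided above, and let $v$ maximize $\xi\cdot\psi$ on it. For large $M$,
$$\xi\cdot g(v)\ge\left(c_1\sigma(-m)\sigma(-M)-O(e^{-2M})\right)\|\xi\|\ge c_2e^{-M}\|\xi\|$$
with $c_2>0$. By the separating hyperplane theorem, the convex hull of the vectors $g(v)$ contains the ball of radius $c_2e^{-M}$ about the origin.

Take $M=\frac12\log(1/\lambda)$. Then $\|\lambda\theta\|=O(Me^{-2M})$, so $\lambda\theta$ lies in this ball for small $\lambda$. Thus $\lambda\theta=\sum_vD(v)g(v)=\Delta(\theta)$ for some distribution $D$. Finally, $\|\theta\|\ge M|L|^r$ and $|L|^r=m^{\Omega(m^2)}$. ∎

## 6 DISCUSSIONS AND CONCLUSIONS

We have shown that the fixed points of regularized CD lie exponentially closer to the origin, as a function of $\lambda$, than the existence proof suggests. The only property of the sampler that this requires is that it preserve the model distribution. The constant in front of the logarithm is $N^{\Theta(N^2)}$, and for fully visible machines there are training sets on which CD reaches parameters of this size from every initialization.

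Some questions remain. In the fully visible case, the coefficient of $n^2$ in the exponent lies between $1/48$ and $1/2$. For RBMs, the data in Theorem 6 depend on $\lambda$, and we have not shown that the fixed point is attracting. It would be interesting to know whether a single training set can drive an RBM to weights of this size.
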